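# Relaxation Time of Random Walks on Regularized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform jumps are a common way to accelerate a random walk on a graph. They amount to regularizing the graph by a constant matrix. Avrachenkov and Bogdanov conjectured that, on unweighted graphs, jumps never increase the relaxation time. In this paper, we disprove this conjecture and determine the worst case. Specifically, we show that the largest factor by which jumps can multiply the relaxation time of an unweighted graph of $n$ nodes is $(1+o(1))(16n)^{1/3}/9$, and we find the corresponding factor at every jump rate. We also show that the harmful rates of a graph form an interval, and that the conjecture does hold once the relaxation time exceeds $1+\sqrt n/2$, a threshold of optimal order. We illustrate the results on a graph of 344 nodes that is slowed down by arbitrarily rare jumps.

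## 1 Introduction

The random walk with jumps is a tool for sampling large networks and for finding their nodes of highest degree (Avrachenkov et al., 2010; 2014). Given the adjacency matrix $A\in\mathbb R_+^{n\times n}$ of an undirected graph and a jump rate $\alpha\ge0$, its transition matrix is:
$$
P_\alpha=D_\alpha^{-1}A_\alpha,\quad\text{with } A_\alpha=A+\frac\alpha nJ,\quad D_\alpha=D+\alpha I,
$$
where $J=1_n1_n^T$ is the all-ones matrix, $d=A1_n$ the vector of degrees and $D=\mathrm{diag}(d)$. From node $i$, the walk jumps to a uniformly random node with probability $\alpha/(d_i+\alpha)$ and follows an edge otherwise. The same matrix $A_\alpha$ is used to regularize spectral clustering (Amini et al., 2013; Zhang & Rohe, 2018).

Let $L_\alpha=D_\alpha-A_\alpha$, and let $0=\lambda_1(\alpha)\le\dots\le\lambda_n(\alpha)$ be the eigenvalues of the problem:
$$
L_\alpha x=\lambda D_\alpha x.\tag{1}
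$$
The absolute spectral gap and the relaxation time of the walk are:
$$
\gamma(\alpha)=\min\{\lambda_2(\alpha),\,2-\lambda_n(\alpha)\},\qquad t(\alpha)=1/\gamma(\alpha).
$$
We call the rate $\alpha$ *harmful* if $t(\alpha)>t(0)$. Throughout, graphs are connected and non-bipartite, so that $t(0)$ is finite. Unweighted graphs have no loops.

Jumps were introduced to reduce the relaxation time, and Avrachenkov et al. (2010) showed that they do so under a condition on the cluster structure of the graph. Avrachenkov & Bogdanov (2018) proved that large rates are never harmful. They also gave a criterion for infinitesimal rates, which shows that these are not harmful when $t(0)>n$. They found harmful rates for a weighted graph of two nodes, but no unweighted example, having tested small rates on all graphs of at most 9 nodes and on several random models. They conjectured that jumps always improve the relaxation time of an unweighted graph. To our knowledge, this question has remained open.

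Two other lines of work are related. Eldan et al. (2017) showed that adding a single edge to a random graph often reduces its spectral gap. Chafaï & Malrieu (2010) and Schlichting (2019) bounded the Poincaré constant of a mixture of two distributions, and the stationary distribution of $P_\alpha$ is such a mixture. These results do not say what is possible when a complete graph is added to an unweighted one.

In this paper, we show that the conjecture is false, even for infinitesimal rates, and that over unweighted graphs of $n$ nodes,
$$
\max_A\ \sup_{\alpha>0}\ \frac{t(\alpha)}{t(0)}\ \sim\ \frac{(16n)^{1/3}}9 .
$$
The approach comes from De Lara & Bonald (2020), who studied the spectral embedding of disjoint cliques. They aggregate the blocks, treat the regularization as a rank-one term, and find that the sign of the second eigenvector isolates the block of highest degree. For clustering, this separation is a benefit. For a random walk, it is a bottleneck. We show that regularization can create such a bottleneck in a graph that has none, and we bound its effect by aggregating the nodes according to the sign of the second eigenvector.

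We start in Section 2 with aggregation and some basic inequalities. Section 3 characterizes the harmful rates of a weighted graph, and Section 4 contains the main result, on unweighted graphs. Examples are given in Section 5 and open questions in Section 6.

## 2 Aggregation of Walks with Jumps

We write $L=L_0$ and $\gamma=\gamma(0)\in(0,1]$. Let $w=1_n^Td$ be the total degree, $\bar d=w/n$ the average degree, $\tilde d=d^Td/w$ the size-biased average degree and $\delta$ the minimum degree.

The second eigenvalue is given by:
$$
\lambda_2(\alpha)=\min_{x\text{ non-constant}}\frac{x^TL_\alpha x}{V_\alpha(x)},\tag{2}
$$
where
$$
V_\alpha(x)=\min_{c\in\mathbb R}\sum_i(d_i+\alpha)(x_i-c)^2=x^TD_\alpha x-\frac{(1_n^TD_\alpha x)^2}{w+\alpha n}.
$$
Taking for $x$ the indicator vector of a set $S$, we get:
$$
\frac1{t(\alpha)}\le\lambda_2(\alpha)\le \mathrm{cut}_\alpha(S)\left(\frac1{\mathrm{vol}_\alpha(S)}+\frac1{\mathrm{vol}_\alpha(S^c)}\right),\tag{3}
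$$
where $\mathrm{cut}_\alpha(S)$ is the total weight of $A_\alpha$ between $S$ and $S^c$, and $\mathrm{vol}_\alpha(S)=\sum_{i\in S}(d_i+\alpha)$.

Let $L^\circ=D-dd^T/w$, so that $V_0(x)=x^TL^\circ x$. By definition of $\gamma$, we have in the positive semi-definite order:
$$
\gamma L^\circ\preceq L\preceq(2-\gamma)L^\circ.\tag{4}
$$

**Proposition 1.** *We have $2-\lambda_n(\alpha)\ge\gamma$ for all $\alpha$. Thus $\alpha$ is harmful if and only if $\lambda_2(\alpha)<\gamma$, in which case $t(\alpha)=1/\lambda_2(\alpha)$.*

*Proof.* By (4) and $\gamma\le1$, we have $L_\alpha\preceq(2-\gamma)D+\alpha I\preceq(2-\gamma)D_\alpha$. ∎

Now consider a partition of the nodes into $K$ blocks, with membership matrix $Z\in\{0,1\}^{n\times K}$. It is *equitable* if the total weight from a node to a given block depends only on the block of that node (Godsil & Royle, 2001). The aggregation used by De Lara & Bonald (2020) applies to such partitions.

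**Proposition 2.** *For an equitable partition, both the range of $Z$ and the kernel of $Z^T$ are invariant under $P_\alpha$. A vector $x=Zy$ solves (1) if and only if $y$ solves the same problem for the aggregate graph, whose adjacency matrix is $Z^TA_\alpha Z$.*

*Proof.* The symmetric matrices $A$, $D$ and $J$ preserve the range of $Z$, hence also its orthogonal complement. The vector $(L_\alpha-\lambda D_\alpha)Zy$ lies in the range of $Z$, so it vanishes if and only if its image under $Z^T$ does. ∎

## 3 Jumps on Weighted Graphs

We first consider the weighted graph $A^\circ=dd^T/w$, whose Laplacian is $L^\circ$. This is a block model, with one block per value of the degree. Without jumps, its walk is stationary after one step. Define:
$$
h(\alpha)=\sum_{i=1}^n\frac{d_i}{d_i+\alpha},\qquad \Gamma(\alpha)=\frac{\bar d+\alpha}{w}\,h(\alpha).
$$
For $\alpha>0$, Jensen's inequality gives $\Gamma(\alpha)\le1$, with equality only if all degrees are equal.

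**Lemma 1.** *For the graph $A^\circ$ and $\alpha>0$, the eigenvalues of (1) are $0,\Gamma(\alpha),1,\dots,1$. If the degrees are not all equal, an eigenvector for $\Gamma(\alpha)$ is:*
$$
x_i=\frac{\bar d-d_i}{d_i+\alpha}.
$$

*Proof.* The matrix $A^\circ_\alpha$ has rank at most 2, so the eigenvalue 1 has multiplicity at least $n-2$. If all degrees are equal, the rank is 1 and the result is clear. Otherwise $x\ne0$ and $1_n^TD_\alpha x=0$, that is, $d^Tx=-\alpha1_n^Tx$. Therefore:
$$
A^\circ_\alpha x=\frac{\alpha1_n^Tx}{w}(\bar d1_n-d)=\frac{\alpha1_n^Tx}{w}D_\alpha x.
$$
Since $\alpha x_i=\bar d-(\bar d+\alpha)d_i/(d_i+\alpha)$, the scalar factor equals $1-\Gamma(\alpha)$. ∎

Jumps thus create a slow mode, whose sign separates the nodes of above-average degree from the others. This model controls every graph with the same degrees.

**Lemma 2.** *For any graph and any $\alpha>0$,*
$$
\gamma\,\Gamma(\alpha)\le\gamma(\alpha)\le(2-\gamma)\,\Gamma(\alpha).
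$$

*Proof.* Adding $\alpha(I-J/n)$ to (4) and using $\gamma\le1\le2-\gamma$, we get $\gamma L^\circ_\alpha\preceq L_\alpha\preceq(2-\gamma)L^\circ_\alpha$. The two graphs have the same function $V_\alpha$, so (2) and Lemma 1 give both bounds for $\lambda_2(\alpha)$. We conclude by Proposition 1. ∎

Isolating the rank-one term gives an exact criterion, in the form of a secular equation (Golub, 1973). Let $E=L-\gamma L^\circ$. This matrix is positive semi-definite and $E1_n=0$. Let $u_1,\dots,u_{n-1}$ be orthonormal eigenvectors of $E$ orthogonal to $1_n$, with eigenvalues $e_1,\dots,e_{n-1}\ge0$. We assume that $\gamma<1$, which holds for any graph without loops since $P_0$ then has trace zero.

**Theorem 1.** *A rate $\alpha>0$ is harmful if and only if:*
$$
\frac\gamma w\sum_{j=1}^{n-1}\frac{\alpha\,(d^Tu_j)^2}{e_j+(1-\gamma)\alpha}>\bar d+\alpha.\tag{5}
$$
*The harmful rates form an open interval, possibly empty, and they satisfy:*
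$$
\alpha<\alpha_*=\frac{\gamma\tilde d-\bar d}{1-\gamma}.
$$
*For any positive vector $d$ and any $\gamma\in(0,1)$, there is a weighted graph with degrees $d$ and gap $\gamma$ for which all rates $0<\alpha<\alpha_*$ are harmful.*

*Proof.* In (2), we may restrict to $1_n^Tx=0$. For such a vector,
$$
x^TL_\alpha x-\gamma V_\alpha(x)=x^T\big(E+(1-\gamma)\alpha I\big)x-\frac{\gamma\alpha}{w(\bar d+\alpha)}(d^Tx)^2.
$$
By Proposition 1, $\alpha$ is harmful if and only if this form takes a negative value. By the Cauchy–Schwarz inequality, the maximum of $(d^Tx)^2$ subject to $1_n^Tx=0$ and $x^T(E+(1-\gamma)\alpha I)x=1$ is $\sum_j(d^Tu_j)^2/(e_j+(1-\gamma)\alpha)$. This proves (5).

The left-hand side of (5) is concave in $\alpha>0$ and the right-hand side is affine, so the solutions form an open interval. Since $\sum_j(d^Tu_j)^2=w(\tilde d-\bar d)$, the left-hand side is at most $\gamma(\tilde d-\bar d)/(1-\gamma)=\bar d+\alpha_*$. Equality holds when $E=0$, that is, for $A=(1-\gamma)D+\gamma dd^T/w$. ∎

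The necessary condition $\alpha<\alpha_*$ is the discrete counterpart of Corollary 1 of Schlichting (2019). It shows that no rate is harmful when $\gamma\le\bar d/\tilde d$. Theorem 2 of Avrachenkov & Bogdanov (2018) states this for small rates under the weaker assumption $\gamma<4\bar d/\tilde d$. By Theorem 1, the constant 4 must be replaced by 1 for weighted graphs. We shall see in Section 5 that it also fails for unweighted graphs.

## 4 Jumps on Unweighted Graphs

All graphs of this section are unweighted. Our goal is to estimate:
$$
R_n(\alpha)=\max\frac{t(\alpha)}{t(0)},
$$
where the maximum is over all such graphs of $n$ nodes. The first lemma follows from aggregating equation (1) over the two blocks given by the sign of the second eigenvector.

**Lemma 3.** *Let $\alpha$ be harmful, and let $T=t(\alpha)$, $R=T/t(0)$ and $\xi=\delta(R-1)/\alpha$. Then $0<\xi<1$ and*
$$
4\alpha T(T-1)+4\delta(T-1)^2\le n(1-\xi)^2.\tag{6}
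$$
*In particular,*
$$
R<1+\frac\alpha\delta,\qquad R\le T<\frac{1+\sqrt{1+n/\alpha}}2,\qquad R\le1+\frac13\left(\frac n\delta\right)^{1/3}.\tag{7}
$$

*Proof.* By Proposition 1, $\lambda=1/T<\gamma$ is an eigenvalue of (1). Let $x=f-g$ be an eigenvector, split into its positive and negative parts. Both parts are nonzero because $1_n^TD_\alpha x=0$. Let $\sigma=1_n^Tf$ and $\tau=1_n^Tg$. Changing the sign of $x$ if necessary, we assume that $r=\sigma/\tau\le1$. Let $S$ be the support of $f$ and $p=|S|/n$. Equation (1) reads:
$$
Lx-\lambda Dx+\alpha(1-\lambda)x+\frac\alpha n(\tau-\sigma)1_n=0.\tag{8}
$$

We first bound $p$ and $r$. Let $M=L-\gamma D$. Multiplying (8) by $f^T$ gives $f^TLx<\lambda f^TDf$, so that $f^TMx<0$. Choose $s>0$ such that $d^T(f-sg)=0$. By (4),
$$
0\le(f-sg)^TM(f-sg)=f^TMx-s^2g^TMx-(1-s)^2f^TAg.
$$
The equality, a case of the identity of Duval & Reiner (1999), follows by expanding both sides with $f^TMg=-f^TAg$. We deduce that $-g^TMx>0$. Now multiplying (8) by $-g^T$, we get:
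$$
-g^TMx+(\gamma-\lambda)g^TDg+\alpha(1-\lambda)\|g\|^2=\frac\alpha n\tau^2(1-r).
$$
We have $g^TDg\ge\delta\|g\|^2$ and $\delta(\gamma-\lambda)=\alpha\lambda\xi$. Moreover, $\|g\|^2\ge\tau^2/((1-p)n)$ since $g$ vanishes on $S$. Hence:
$$
(1-p)(1-r)>1-\lambda(1-\xi),\quad\text{that is,}\quad p+r(1-p)<\lambda(1-\xi).\tag{9}
$$
This shows that $\xi<1$. As $\xi>0$, it also gives $1-p\ge(1-p)(1-r)>1-\lambda$.

We now sum (8) over $S$. Since $A_{ij}\le1$,
$$
\sum_{i\in S}(Lx)_i=d^Tf-\sum_{i\in S}\sum_jA_{ij}x_j\ge d^Tf-pn\sigma,
$$
so that:
$$
(1-\lambda)(d^Tf+\alpha\sigma)+\alpha p(\tau-\sigma)\le pn\sigma.
$$
From $1_n^TD_\alpha x=0$, we have $d^Tf+\alpha\sigma=d^Tg+\alpha\tau\ge(\delta+\alpha)\tau$. Dividing by $\tau$, we obtain:
$$
(1-\lambda)(\delta+\alpha)+\alpha p(1-r)\le npr.
$$
Multiply both sides by $1-p$. The left-hand side becomes at least
$$
\delta(1-\lambda)^2+\alpha(1-p)(1-\lambda)+\alpha p(1-\lambda)=\delta(1-\lambda)^2+\alpha(1-\lambda).
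$$
The right-hand side becomes $np\cdot r(1-p)$, which is at most $n\lambda^2(1-\xi)^2/4$ by (9). Multiplication by $4T^2$ gives (6).

The first bound in (7) is $\xi<1$. The second follows from $t(0)\ge1$ and $4\alpha T(T-1)<n$. For the third, (6) gives $4\alpha(R-1)^2\le n(1-\xi)^2$, hence $4\delta(R-1)^3\le n\xi(1-\xi)^2\le4n/27$. ∎

The first two bounds in (7) will turn out to be sharp for $\alpha\ll n^{1/3}$ and $\alpha\gg n^{1/3}$, respectively. In between, we use the block model of Section 3. Let:
$$
\varphi(b)=\max_{a>0}\frac{a^2b}{(a^2+b)(1+ab)},\qquad b>0.
$$

**Lemma 4.** *For any sequence of graphs with $n\to\infty$ and any rates such that $\alpha/n^{1/3}\to b\in(0,\infty)$,*
$$
\limsup\ \frac{t(\alpha)}{n^{1/3}\,t(0)}\le\varphi(b).
$$

*Proof.* Write $h=h(\alpha)$. By Lemma 2,
$$
\frac{t(\alpha)}{n^{1/3}\,t(0)}\le\frac{n^{2/3}}h\cdot\frac w{w+\alpha n}.\tag{10}
$$
Pass to a subsequence along which the limit superior is attained. If $h/n^{2/3}$ is unbounded, the limit is 0, so we assume that $h=O(n^{2/3})$.

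Let $m$ be the number of nodes of degree larger than $\sqrt n$. Since all degrees are at least 1,
$$
h\ge m\frac{\sqrt n}{\sqrt n+\alpha}+\frac{n-m}{1+\alpha}.
$$
Thus $m=O(n^{2/3})$. Along a further subsequence, $m/n^{2/3}\to a\ge0$ and $h\ge(a+1/b-o(1))n^{2/3}$.

The other $n-m$ nodes have total degree at most $(\sqrt n+\alpha)h=O(n^{7/6})$. Any edge that is not incident to one of them joins two of the $m$ nodes of large degree. Hence:
$$
w\le m^2+O(n^{7/6})=(a^2+o(1))n^{4/3}.
$$
The right-hand side of (10) increases with $w$, so the limit is at most
$$
\frac1{a+1/b}\cdot\frac{a^2}{a^2+b}\le\varphi(b).\qquad∎
$$

A single family of graphs matches these bounds. For $3\le m\le n/2$, let $G_{n,m}$ be a clique of $m$ nodes with $n-m$ leaves attached, spread as evenly as possible over the clique.

**Lemma 5.** *If $m/\sqrt n\to\infty$, the graph $G_{n,m}$ satisfies $t(0)\to1$. Moreover, for all $\alpha>0$,*
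$$
\frac1{t(\alpha)}\le\left(1+\frac{\alpha m}n\right)\left(\frac1{1+\alpha}+\frac{n-m}{m(m+\alpha)}\right).\tag{11}
$$

*Proof.* Each node of the clique has degree at least $m-1$ and at most $n/m$ leaves. In the matrix $D^{-1/2}AD^{-1/2}$, the clique contributes a positive semi-definite matrix of rank one, plus a diagonal matrix of norm at most $1/(m-1)$. The leaves contribute a disjoint union of weighted stars, of norm at most $\sqrt{n/(m(m-1))}$. By Weyl's inequality, all eigenvalues but the largest tend to 0, uniformly. Thus $\gamma\to1$.

For (11), apply (3) to the set $S$ of leaves. We have $\mathrm{cut}_\alpha(S)=(n-m)(1+\alpha m/n)$, $\mathrm{vol}_\alpha(S)=(n-m)(1+\alpha)$ and, since $n\ge2m$, $\mathrm{vol}_\alpha(S^c)\ge m(m+\alpha)$. ∎

Without jumps, the walk on $G_{n,m}$ leaves the set of leaves in one step. With jumps, it mostly moves from leaf to leaf, while the large degrees make jumps out of the clique rare. Our main result says that, asymptotically, no graph does worse.

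**Theorem 2.** *Let $n\to\infty$, the rate $\alpha>0$ being allowed to depend on $n$. Then:*
$$
R_n(\alpha)\sim
\begin{cases}
1+\alpha&\text{if }\alpha/n^{1/3}\to0,\\[1mm]
\varphi(b)\,n^{1/3}&\text{if }\alpha/n^{1/3}\to b\in(0,\infty),\\[1mm]
\frac12\left(1+\sqrt{1+n/\alpha}\right)&\text{if }\alpha/n^{1/3}\to\infty.
\end{cases}
$$
*Consequently,*
$$
\sup_{\alpha>0}R_n(\alpha)\sim\frac{(16n)^{1/3}}9 .
$$
*This value is reached asymptotically by $G_{n,m}$ with $m\sim(2n)^{2/3}$ and $\alpha\sim(2n)^{1/3}$.*

*Proof.* The upper bounds are given by (7) and Lemma 4. For the lower bounds, we use Lemma 5. Each choice of $m$ below satisfies $m/\sqrt n\to\infty$, so that $t(0)\to1$.

In the first case, take $m=\lfloor n^{2/3}\rfloor$. Then $\alpha m/n\to0$ and $n/m^2=o(1/(1+\alpha))$, so the right-hand side of (11) is equivalent to $1/(1+\alpha)$.

In the second case, take $m\sim an^{2/3}$. The right-hand side of (11) is equivalent to $(1+ab)(1/b+1/a^2)n^{-1/3}$, and we optimize over $a$.

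In the third case, let $\beta=\alpha/n$ and $p=1/(1+\sqrt{1+1/\beta})<1/2$, so that $p^2+2p\beta=\beta$. Take $m=\lfloor pn\rfloor$. We have $pn^{1/3}\to\infty$, hence $m\sim pn$ and $\alpha p\to\infty$. The right-hand side of (11) is equivalent to:
$$
p+\frac{\beta(1-p)}{p+\beta}=\frac{p^2+\beta}{p+\beta}=2p,
$$
which is the inverse of the claimed value.

It remains to optimize the rate. From any sequence of rates, one can extract a subsequence that falls into one of the three cases. In the first and the third, $R_n(\alpha)=o(n^{1/3})$. For the second, the inequality of arithmetic and geometric means gives:
$$
a^2+b\ge3\left(\frac{a^4b}4\right)^{1/3},\qquad1+ab\ge3\left(\frac{a^2b^2}4\right)^{1/3}.
$$
Thus $\varphi(b)\le16^{1/3}/9$. Equality holds when $a^2=2b$ and $ab=2$, that is, for $a=2^{2/3}$ and $b=2^{1/3}$. ∎

The usual choice $\alpha=\bar d$ offers little protection. For $G_{n,m}$ with $m\sim(2n^2)^{1/3}$, we have $\bar d\sim(4n)^{1/3}$, and (11) gives $t(\bar d)/t(0)\ge(1-o(1))(4n)^{1/3}/6$.

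We complete Theorem 2 with two results, proved in the appendix. The first says that the conjecture is true for graphs that mix slowly enough. Compared to the condition $t(0)>n$ of Avrachenkov & Bogdanov (2018), it has a lower threshold and covers all rates.

**Theorem 3.** *If $t(0)\ge1+\frac12\sqrt{n/\delta}$, then no rate is harmful. Conversely, for some constant $c>0$, there are arbitrarily large graphs with $t(0)\ge c\sqrt n$ for which the rate $\alpha=30$ is harmful.*

The second concerns the mixing time $t_{\rm mix}(\alpha)$, the first time at which the walk is within total variation distance $1/4$ of its stationary distribution from every starting node.

**Theorem 4.** *The supremum of $t_{\rm mix}(\alpha)/t_{\rm mix}(0)$ over all graphs of $n$ nodes and all rates is $\Theta(n^{1/3})$.*

## 5 Examples

### 5.1 Toy graph

Theorem 2 leaves open the weakest reading of the conjecture, in which the graph is fixed and $\alpha\to0$. The following graph refutes it as well.

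Take a clique of 49 nodes. Attach three triangles to each of its nodes, each triangle having two new nodes, called outer nodes. Add a hub adjacent to all 294 outer nodes. The graph has $n=344$ nodes. The clique, the outer nodes and the hub form an equitable partition, with respective degrees 54, 3 and 294. The walk on the aggregate graph has transition matrix:
$$
\begin{bmatrix}8/9&1/9&0\\1/3&1/3&1/3\\0&1&0\end{bmatrix}.
$$
Its eigenvalues are $1$, $2/3$ and $-4/9$, and $(-1,2,3)^T$ is an eigenvector for $2/3$. The other 341 eigenvalues of $P_0$ come from the kernel of $Z^T$:

- Vectors supported on the outer nodes, with opposite values within each triangle, give $-1/3$ with multiplicity 147.
- Vectors supported on the outer nodes, constant within each triangle and summing to zero around each clique node, give $1/3$ with multiplicity 98.
- For $z\in\mathbb R^{49}$ with zero sum, consider the vectors equal to $y_1z_i$ at clique node $i$, to $y_2z_i$ at its outer nodes and to 0 at the hub. Then $P_0$ acts on $(y_1,y_2)^T$ by the matrix $\begin{bmatrix}-1/54&1/9\\1/3&1/3\end{bmatrix}$. This gives $(17\pm\sqrt{793})/108$, about $0.418$ and $-0.103$, each with multiplicity 48.

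Hence $\gamma=1/3$ and $t(0)=3$. Now let $x=Z(-1,2,3)^T$. We have $w=3822$ and
$$
d^Tx=0,\quad1_n^Tx=542,\quad\|x\|^2=1234,\quad x^TDx=8820,\quad x^TLx=2940,
$$
so that:
$$
3x^TL_\alpha x-V_\alpha(x)=\alpha\left(\frac{542^2\,\alpha}{3822+344\alpha}-\frac{8075}{86}\right).
$$
The first fraction increases with $\alpha$ and is less than 71 at $\alpha=1$, while the second exceeds 93. By (2),
$$
t(\alpha)>t(0)\quad\text{for all }\alpha\in(0,1].
$$
For this graph, $\bar d/\tilde d=3822^2/(344\times231966)\approx0.183$. The condition $\gamma<4\bar d/\tilde d$ discussed in Section 3 is therefore satisfied, although all small rates are harmful.

### 5.2 Stochastic block model

Harmful rates do not require a special construction. By Lemma 2, $t(\alpha)\sim1/\Gamma(\alpha)$ for any sequence of graphs with $\gamma\to1$. Such graphs are slowed down as soon as $\Gamma(\alpha)$ stays bounded away from 1.

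For instance, let $\theta_i=1$ for half of the nodes and $\theta_i=1/2$ for the others, and connect each pair $i\ne j$ independently with probability $\theta_i\theta_j$. Since $\mathbb E\,\mathrm{tr}(A-\mathbb EA)^4=O(n^3)$, we have $\|A-\theta\theta^T\|=o(n)$ in probability. By Hoeffding's inequality, $d_i\sim\frac34n\theta_i$ uniformly in $i$. Weyl's inequality then gives $\gamma\to1$. The degrees are close to $\frac43\bar d$ and $\frac23\bar d$, so that $\Gamma(\bar d)\to\frac47+\frac25$ and, in probability,
$$
t(0)\to1,\qquad t(\bar d)\to\frac{35}{34}.
$$

## 6 Conclusion and Perspectives

We have shown that uniform jumps can slow down the random walk on an unweighted graph, and we have determined the largest slowdown at every rate, up to a factor $1+o(1)$. The cause is the effect that makes regularization useful for spectral embedding: it separates the nodes of high degree from the rest of the graph. The slowdown only affects graphs whose relaxation time is $O(\sqrt n)$.

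We have not determined the best constants in Theorems 3 and 4, nor tried to minimize the size of the toy graph. It would also be interesting to know which non-uniform jump distributions give the best guarantee when only part of the degree sequence is known.

## Appendix

### A Slowly Mixing Graphs

*Proof of Theorem 3.* If $\alpha$ is harmful, (6) gives $t(0)<t(\alpha)\le1+\frac12\sqrt{n/\delta}$. This proves the first statement.

For the converse, let $j\to\infty$. Take a clique of $m=30j$ nodes and a hub. Join each node of the clique to the hub by 30 paths of length two, each with its own middle node. Attach $15j^2$ triangles to the hub, each with two new outer nodes. Then $n\sim30j^2$, and the clique, the middle nodes, the hub and the outer nodes form an equitable partition.

The kernel of $Z^T$ is the sum of two subspaces invariant under $P_0$. On the vectors supported on the outer nodes, the eigenvalues are $\pm1/2$. On the vectors supported on the clique and the middle nodes, the decomposition used for Lemma 5 bounds their modulus by $1/(m+29)+\sqrt{15/(m+29)}$, which tends to 0. The transition matrix of the aggregate graph converges to:
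$$
\begin{bmatrix}1&0&0&0\\1/2&0&1/2&0\\0&0&0&1\\0&0&1/2&1/2\end{bmatrix},
$$
whose eigenvalues are $1,1,0,-1/2$. By Proposition 2, for large $j$, the gap $\gamma$ is the second eigenvalue of (1) for the aggregate graph at $\alpha=0$.

Apart from loops, the aggregate graph is a path with edge weights $900j$, $900j$ and $30j^2$. Let $x$ be constant on blocks, shifted so as to vanish on the clique. The Cauchy–Schwarz inequality along this path gives, for every node $i$,
$$
x_i^2\le\left(\frac2{900j}+\frac1{30j^2}\right)x^TLx.
$$
The total degree outside the clique is equivalent to $90j^2$. Hence $V_0(x)\le x^TDx\le(1+o(1))\frac j5\,x^TLx$, and $t(0)\le(1+o(1))j/5$.

We now apply (3) to the clique. For $\alpha=0$, the cut is $900j$ and the volumes are equivalent to $900j^2$ and $90j^2$. Thus $t(0)\ge(1-o(1))j/11$, which is of order $\sqrt n$. For $\alpha=30$, the cut is equivalent to $1800j$ and the volumes to $900j^2$ and $990j^2$. Thus $t(30)\ge(1-o(1))\,11j/42$. As $11/42>1/5$, this rate is harmful for large $j$. ∎

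### B Mixing Time

We use two facts on reversible ergodic chains (Levin & Peres, 2017, Section 4.5 and Theorem 12.5). First, the total variation distance to stationarity after $\ell\,t_{\rm mix}$ steps is at most $2^{-\ell}$. Second, $t_{\rm mix}\ge(t-1)\log2$, where $t$ is the relaxation time.

*Proof of Theorem 4.* For the lower bound, take $G_{n,m}$ with $m=\lfloor n^{2/3}\rfloor$ and $\alpha=n^{1/3}$. Without jumps, the walk is in the clique after one step with probability $1-o(1)$, whatever the starting node. After two steps, its distribution is within $o(1)$ of the uniform distribution on the clique, and so is the stationary distribution. Thus $t_{\rm mix}(0)\le2$ for large $n$. By (11), $t(\alpha)\ge(1-o(1))n^{1/3}/4$, so that $t_{\rm mix}(\alpha)=\Omega(n^{1/3})$.

For the upper bound, consider any graph and any $\alpha>0$. Let:
$$
R=\frac{t(\alpha)}{t(0)},\qquad C=\frac{\bar d+\alpha}{\bar d}+\frac{\bar d+\alpha}\alpha=\frac{(\bar d+\alpha)^2}{\alpha\bar d}\ge4.
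$$
We first show that:
$$
R\le4+(4n/C)^{1/3}.\tag{12}
$$
Write $h=h(\alpha)$. At most $2h$ nodes have degree larger than $\alpha$, and the others have total degree at most $2\alpha h$. Hence $w\le4h^2+4\alpha h$. By Lemma 2,
$$
R\le\frac w{(\bar d+\alpha)h}\le4+\frac{4h}{\bar d+\alpha}.
$$
The first inequality also gives $h\le n\bar d/((\bar d+\alpha)R)$, so that $R(R-4)\le4n\bar d/(\bar d+\alpha)^2$. If $R>4$, then $R-1<\alpha$ by (7), and the product of the last two bounds gives $(R-4)^3\le4n/C$. This proves (12).

Let $\pi_\alpha$ be the stationary distribution of $P_\alpha$ and $\nu$ the uniform distribution. We have $\pi_\alpha=(\bar d\pi_0+\alpha\nu)/(\bar d+\alpha)$, so that, entrywise,
$$
\pi_0\le\frac{\bar d+\alpha}{\bar d}\,\pi_\alpha,\qquad\nu\le\frac{\bar d+\alpha}\alpha\,\pi_\alpha.
$$
Run the walk with jumps from node $i$ for $k=3t_{\rm mix}(0)$ steps. The trajectories without any jump contribute a measure bounded by $P_0^k(i,\cdot)$, hence by $\pi_0$ after removing a mass of at most $1/8$. Given that the first jump occurs at step $s\le k$, the distribution at time $k$ is $\nu P_\alpha^{k-s}$, which obeys the same bound as $\nu$. Therefore:
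$$
P_\alpha^k(i,\cdot)=\mu+\mu',
$$
where $\mu,\mu'\ge0$, the mass of $\mu'$ is at most $1/8$, and $\mu\le C\pi_\alpha$. As all entries of $\pi_\alpha$ are at least $1/n^2$, we even have $\mu\le C'\pi_\alpha$ with $C'=\min(C,n^2)$.

The density $\mu/\pi_\alpha$ has norm at most $\sqrt{C'}$ in $L^2(\pi_\alpha)$, and each step contracts its centered part by a factor of at most $1-\gamma(\alpha)$. After $\ell$ further steps, the total variation distance to $\pi_\alpha$ is thus at most $\frac18+\frac12\sqrt{C'}e^{-\ell/t(\alpha)}$. We get:
$$
t_{\rm mix}(\alpha)\le3t_{\rm mix}(0)+1+t(0)\,R\log(4\sqrt{C'}).
$$
By (12) and $C\ge4$,
$$
R\log(4\sqrt{C'})\le4\log(4n)+(4n)^{1/3}\,\frac{\log(4\sqrt C)}{C^{1/3}}=O(n^{1/3}),
$$
uniformly in the graph and the rate. The result follows from $t(0)\le1+t_{\rm mix}(0)/\log2$ and $t_{\rm mix}(0)\ge1$. ∎
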